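# Sharp Approximation Thresholds for Block-Minimum Weakly Convex Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stadtländer, Horváth, and Wrobel showed that it is NP-hard to find a consistent weakly convex hypothesis with the fewest blocks. We determine how well this minimum can be approximated. Over metric spaces with $n$ points, it is NP-hard to decide whether *one* block suffices or more than $n-n^{1/2+\varepsilon}$ blocks are needed, even if there is only one negative example. A polynomial-time algorithm with ratio $n-2\sqrt n+2$ shows that the exponent $1/2$ is optimal. We also obtain asymptotically exact thresholds for two restricted classes. The threshold is $n/2$ for blockwise convex spaces, and $n/(2\lfloor\tau/2\rfloor+1)$ for unweighted graphs, where $\tau\ge2$ is the smallest admissible distance threshold. A gap between one block and $n^{1-\varepsilon}$ blocks persists for planar graphs and for finite subsets of the Euclidean plane.

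**Keywords:** concept learning · consistent hypothesis finding · finite metric spaces · weak convexity · hardness of approximation

## 1 Introduction

In the *consistent hypothesis finding* (CHF) problem, a learner has to select from a prescribed class a hypothesis that contains all positive and no negative examples. We consider this problem for *weakly convex* hypotheses over finite metric spaces [4, 13]. Such a hypothesis is a union of well-separated blocks, each of which is connected and closed under short geodesics. A consistent hypothesis of this kind is easy to find, but it may need a separate block for every positive example.

Stadtländer, Horváth, and Wrobel [14] therefore introduced the *block-minimum* CHF problem. It asks for a consistent hypothesis with as few blocks as possible, where each block has its own distance threshold. They showed that the problem is NP-complete [14, Theorem 3] and proposed a greedy heuristic, the Local Convexification Method (LCM). Their reduction provides no approximation gap, and its number of blocks grows with the input. This leaves two questions. Is the problem tractable if a few blocks suffice? And what guarantee can an efficient algorithm give on the number of blocks?

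Our main result answers both. For $n$-point metric spaces, it is NP-hard to distinguish instances that admit a *single* block from instances that require more than $n-n^{1/2+\varepsilon}$ blocks (Theorem 1). Conversely, ratio $n-2\sqrt n+2$ is attainable in polynomial time (Theorem 3). Thus, unless P = NP, the approximation threshold is $n-n^{1/2+o(1)}$.

We then study restricted classes of metric spaces. The table lists the approximation ratios obtained. Here $\varepsilon>0$ is arbitrary and $\tau$ is a fixed lower bound on the distance thresholds of the blocks.

| Metric spaces | Polynomial time | NP-hard | Reference |
|---|---|---|---|
| arbitrary, $\tau\ge0$ | $n-2\sqrt n+2$ | $n-n^{1/2+\varepsilon}$ | Theorems 1, 3 |
| blockwise convex, $\tau>0$ | $n/2$ | $(n-n^{1/2+\varepsilon})/2$ | Theorems 2, 3 |
| unweighted graphs, $\tau<2$ | $1$ | – | Proposition 1 |
| unweighted graphs, $\tau\ge2$ | $\frac{n}{2\lfloor\tau/2\rfloor+1}$ | $\frac{(1-\varepsilon)n}{2\lfloor\tau/2\rfloor+1}$ | Theorems 4, 5 |
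| unweighted planar graphs, $\tau\ge2$ | $n$ | $n^{1-\varepsilon}$ | Theorem 4 |
| Euclidean plane, $\tau\ge0$ | $n$ | $n^{1-\varepsilon}$ | Theorem 6 |

Section 2 fixes the notation and Section 3 defines the problem. Section 4 proves the main result. Section 5 treats graphs and planar point sets, and Section 6 lists some open questions.

### 1.1 Related Work

Weakly convex hypotheses were first studied for Boolean functions by Ekin, Hammer, and Kogan [4] and were extended to metric spaces in [13]. The algorithm in [13] minimizes the number of blocks among the weakly convex *hulls* of the positive examples. Minimization over all block systems was posed in [14], and we know of no stronger negative result for it than the one given there. A related result is the NP-completeness of half-space separation in finite closure systems [12].

The reduction in [14] starts from the disjoint version of the class cover problem for rectangles. When the rectangles may overlap, that problem has a logarithmic approximation [1] and is APX-hard (see [3]). Recent work on covering points with disjoint objects includes W[1]-hardness for planar patches in $\mathbb R^3$ [10]. These results concern a growing number of covering objects, whereas our lower bounds already hold for one or two blocks.

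We reduce from known hard problems [2, 6, 8, 9, 15] and borrow three ideas. The conflicts in Section 4 follow the conflict graphs of Feige et al. [5]. Section 5.2 combines paths with forbidden pairs [7] with the propagation of inequalities between neighboring cells, as in grid tiling reductions [11].

## 2 Preliminaries

Throughout, $(X,D)$ is a metric space with $n$ points. It is given explicitly, by its distance matrix, as a graph, or by rational coordinates. We write $[k]=\{1,\dots,k\}$.

A point $z$ lies *between* $x$ and $y$ if $D(x,z)+D(z,y)=D(x,y)$. A set $C\subseteq X$ is *$\theta$-convex* if it contains all points between $x$ and $y$ whenever $x,y\in C$ and $D(x,y)\le\theta$. It is *convex* if it is $\theta$-convex for all $\theta$. The smallest $\theta$-convex superset of $S$ is denoted by $\rho_\theta(S)$. It can be computed in polynomial time by repeatedly adding missing points.

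A *$\theta$-path* is a sequence of points with consecutive distances at most $\theta$. The *$\theta$-components* of a set are its classes under reachability by $\theta$-paths inside the set. A set with exactly one such component is *$\theta$-connected*.

We use the NP-hardness of 3-SAT and the following three results. As usual, $\chi$ and $\alpha$ denote the chromatic and the independence number.

**Fact 1** (Feige and Kilian [6], derandomized by Zuckerman [15]). *For every $\eta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with $\chi(G)\le\nu^\eta$ from those with $\alpha(G)\le\nu^\eta$.*

**Fact 2** (Holmerin [9], building on [8]). *For every $\delta>0$, it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs on $\nu$ vertices from those in which every set of more than $\delta\nu$ vertices contains a hyperedge.*

**Fact 3** (de Berg and Khosravi [2]). *Satisfiability is NP-hard for CNF formulas of the following kind. Every clause has at most three literals, which are all positive or all negative. The incidence graph is given with a planar drawing that has the variables on a line, the positive clauses and their edges above it, and the negative clauses and their edges below it.*

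## 3 The Block-Minimum CHF Problem

The hypotheses are those introduced in [14]. We fix a rational number $\tau\ge0$.

**Definition 1.** A *$\tau$-LC (locally constrained) block system* is a family $\mathcal B=\{(B_j,\theta_j)\}_{j\in J}$ of nonempty sets $B_j\subseteq X$ and thresholds $\theta_j\ge\tau$ such that

- each $B_j$ is $\theta_j$-convex and $\theta_j$-connected, and
- $D(B_i,B_j)>\max\{\theta_i,\theta_j\}$ for all $i\ne j$.

Its *domain* is $\operatorname{dom}(\mathcal B)=\bigcup_jB_j$. It is *consistent* with $E^+,E^-\subseteq X$ if its domain contains $E^+$ and is disjoint from $E^-$.

**Problem 1.** *Given* $(X,D)$ and $E^+,E^-\subseteq X$ with $E^+\neq\emptyset$, *find* a consistent $\tau$-LC block system with the fewest blocks, or report that none exists.

For $\tau=0$ this is Problem 2 of [14]. A positive $\tau$ corresponds to the lower bound on the thresholds that LCM takes as a parameter. We denote the minimum by $\mathrm{opt}$. An algorithm has *ratio* $f(n)$ if it returns at most $\max\{1,f(n)\}\cdot\mathrm{opt}$ blocks on every feasible instance.

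For $S\subseteq X$ and $\theta\ge\tau$, let $\mathcal B_\theta(S)$ consist of the $\theta$-components of $\rho_\theta(S)$, each with threshold $\theta$. The next lemma collects basic properties (cf. [13, 14]).

**Lemma 1.**

*(i) Let $\mathcal B$ be a $\tau$-LC block system and $(B,\theta)\in\mathcal B$. If $x\in B$, $y\in\operatorname{dom}(\mathcal B)$, and $D(x,y)\le\theta$, then $B$ contains $y$ and all points between $x$ and $y$. In particular, $\operatorname{dom}(\mathcal B)$ is $\tau$-convex.*

*(ii) $\mathcal B_\theta(S)$ is a $\tau$-LC block system. It has at most as many blocks as $S$ has $\theta$-components.*

*(iii) If Problem 1 is feasible, then $\mathcal B_\tau(E^+)$ is consistent.*

*Proof.* In (i), the separation condition gives $y\in B$, and $\theta$-convexity gives the rest. Hence the domain of a consistent system contains $\rho_\tau(E^+)$, which yields (iii).

For (ii), distinct $\theta$-components have distance greater than $\theta$. If $D(x,y)\le\theta$, then every point between $x$ and $y$ is within distance $\theta$ of $x$. So any union of components of $\rho_\theta(S)$ is $\theta$-convex. In particular, each component is $\theta$-convex, and by minimality of the hull each component meets $S$. It then contains a whole $\theta$-component of $S$. □

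## 4 The Approximation Threshold

By Lemma 1, ratio $n$ is trivial to achieve. Our main theorem shows that little more is possible.

**Theorem 1.** *For all $\tau\ge0$ and $\varepsilon>0$, it is NP-hard to distinguish instances of Problem 1 with*
$$\mathrm{opt}=1\qquad\text{from those with}\qquad \mathrm{opt}>n-n^{1/2+\varepsilon}.$$
*This holds even if $|E^-|=1$ and the metric takes at most five nonzero values.*

We reduce from Fact 1 with $\eta=\varepsilon/2$, where we may assume $\varepsilon<1/2$. Let $G=(V,E)$ have $\nu$ vertices, with $\nu$ sufficiently large, and put $q=\lfloor\nu^\eta\rfloor$. Define the disjoint sets
$$H=\{h_{v,c}:v\in V,\ c\in[q]\},\qquad Q=\{p_{v,i}:v\in V,\ i\in[\nu]\}.$$
The elements of $H$ are called *hubs*. The hub $h_{v,c}$ represents giving color $c$ to $v$, and it *serves* the points $p_{v,1},\dots,p_{v,\nu}$. Two hubs $h_{v,c}$ and $h_{w,c}$ with $\{v,w\}\in E$ are *conflicting*. The following count will be used for two different metrics.

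**Lemma 2.** *Let $X\supseteq H\cup Q$, and let $\mathcal B$ be a $\tau$-LC block system whose domain contains $Q$. Suppose that every $(B,\theta)\in\mathcal B$ with $|B\cap Q|\ge2$ satisfies the following:*

*(a) $\theta\ge\operatorname{diam}(H)$;*

*(b) $B$ contains no two conflicting hubs;*

*(c) every point of $B\cap Q$ is served by a hub in $B$.*

*Then $|\mathcal B|\ge\nu^2-q\nu\,\alpha(G)$.*

*Proof.* By (c), each such block contains a hub. By (a) and the separation condition, there is therefore at most one such block. By (b), its hubs of any one color correspond to an independent set of $G$. It thus has at most $q\alpha(G)$ hubs, and by (c) at most $q\nu\alpha(G)$ points of $Q$. The remaining points of $Q$ lie in pairwise distinct blocks. □

*Proof of Theorem 1.* We give the construction for $\tau\le4$. For larger $\tau$, multiply all distances by $\tau/4$. Let $X=H\cup Q\cup\{z\}$, $E^+=Q$, and $E^-=\{z\}$. Distinct points have the following distances.

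| Pair | Distance |
|---|---|
| $z$ and a hub | 2 |
| $z$ and a point of $Q$; two non-conflicting hubs | 3 |
| two conflicting hubs; a point of $Q$ and a hub serving it | 4 |
| a point of $Q$ and a hub not serving it | 5 |
| two points of $Q$ | 6 |

All these distances are at least 2, and those involving a point of $Q$ are at least 3. A detour through a third point therefore has length at least 4, 5, or 6, according to whether zero, one, or two of its ends lie in $Q$. Hence $D$ is a metric.

Suppose that $G$ has a proper coloring $f:V\to[q]$, and let
$$B=Q\cup\{h_{v,f(v)}:v\in V\}.$$
The hubs in $B$ have pairwise distance 3, and each point of $Q$ has distance 4 from one of them. So $B$ is 4-connected. If a third point lies between two points at distance at most 4, it has distance 2 from both. It must then be $z$, and the two points must be conflicting hubs. Since $B$ contains no such pair, it is 4-convex. Thus $\{(B,4)\}$ is consistent and $\mathrm{opt}=1$.

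Now suppose that $\alpha(G)\le\nu^\eta$. Let $(B,\theta)$ belong to a consistent system, with $|B\cap Q|\ge2$. Since $z$ lies between any two points of $Q$, we have $\theta<6$. By connectedness, every $p\in B\cap Q$ has another point $h\in B$ within distance $\theta$. This point is neither $z$ nor in $Q$, so it is a hub. Hence $\theta\ge4$, which gives (a). Since $z$ lies between any two conflicting hubs, (b) follows. If $h$ did not serve $p$, then $D(p,h)=5=D(p,z)+D(z,h)$ would force $z\in B$. This gives (c).

As $n=\nu^2+q\nu+1$, Lemma 2 yields, for large $\nu$,
$$n-\mathrm{opt}\ \le\ q\nu+1+q\nu\,\alpha(G)\ \le\ 3\nu^{1+2\eta}\ \le\ 3n^{1/2+\eta}\ <\ n^{1/2+\varepsilon}.\qquad\square$$

The block $B$ constructed above is not convex. Following [14], call a space *blockwise convex* for $\theta$ if all of its $\theta$-convex, $\theta$-connected subsets are convex. If this holds for all $\theta\ge\tau$, the case $\mathrm{opt}=1$ can be recognized from the convex hull of $E^+$. The full gap nevertheless returns with two blocks.

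**Theorem 2.** *For all $\tau>0$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}\le2$ from $\mathrm{opt}>n-n^{1/2+\varepsilon}$ on spaces that are blockwise convex for every $\theta\ge\tau$.*

*Proof.* By scaling, we may take $\tau=16$. Fix $p_0\in Q$. Let $X=H\cup Q\cup\{a,z,z'\}$, $E^+=Q\cup\{a\}$, and $E^-=\{z,z'\}$, with the following distances.

| Pair | Distance |
|---|---|
| $z$ and a hub | 8 |
| $z'$ and $a$; $z'$ and $p_0$ | 9 |
| two non-conflicting hubs | 12 |
| two conflicting hubs; a point of $Q$ and a hub serving it | 16 |
| all other pairs of distinct points | 18 |

A detour of length at most 18 through a third point uses only distances 8 and 9. It therefore joins two hubs through $z$, or $a$ and $p_0$ through $z'$. Hence $D$ is a metric. Moreover, the only nontrivial betweenness relations are that $z$ lies between conflicting hubs and that $z'$ lies between $a$ and $p_0$.

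Let $B$ be $\theta$-convex and $\theta$-connected for some $\theta\ge16$. If $B$ contains conflicting hubs, it contains $z$. If $B$ contains $a$ and $p_0$, it contains $z'$. For $\theta\ge18$ this follows from $\theta$-convexity. For $\theta<18$ it follows from connectedness, since $z'$ is the only other point within distance $\theta$ of $a$. So $B$ is convex.

If $f$ is a proper $q$-coloring, the blocks $\{a\}$ and $Q\cup\{h_{v,f(v)}:v\in V\}$, both with threshold 16, form a consistent system.

Conversely, all thresholds in a consistent system lie in $[16,18)$. Indeed, by Lemma 1 (i), a block with threshold at least 18 would contain $a$, $p_0$, and $z'$. Conditions (a) and (b) of Lemma 2 follow as before. Condition (c) holds because the only non-negative points at positive distance less than 18 from $p\in Q$ are the hubs serving $p$. If $\alpha(G)\le\nu^\eta$, we obtain $n-\mathrm{opt}\le q\nu+3+q\nu\alpha(G)\le5n^{1/2+\eta}<n^{1/2+\varepsilon}$ for large $\nu$. □

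### 4.1 The Algorithm

Both lower bounds are matched by adding one point to the positive examples before taking the hull.

**Algorithm 1** (One-Point Extension)

1. Let $\Theta=\{\tau\}\cup\{D(x,y):x,y\in X,\ D(x,y)>\tau\}$.
2. Compute $\mathcal B_\theta(E^+\cup\{x\})$ for all $\theta\in\Theta$ and $x\in X$.
3. Return a smallest consistent one of these systems, or "No" if none is consistent.

**Theorem 3.** *Algorithm 1 runs in polynomial time and has ratio $n-2\sqrt n+2$. On spaces that are blockwise convex for every $\theta\ge\tau$, it has ratio $n/2$.*

*Proof.* There are $O(n^3)$ candidates, and $\mathcal B_\tau(E^+)$ is among them. By Lemma 1, the algorithm returns a consistent system with at most $n$ blocks on every feasible instance. If $\mathrm{opt}\ge2$, the ratio is at most $n/2$. This suffices for both claims, since
$$n-2\sqrt n+2-n/2=(\sqrt n-2)^2/2\ge0.$$

Now let $\{(B,\theta)\}$ be consistent. Rounding $\theta$ down to an element of $\Theta$ does not change which pairs have distance at most $\theta$, so assume $\theta\in\Theta$. For every $x\in B$ we have $\rho_\theta(E^+\cup\{x\})\subseteq B$. The corresponding candidate is therefore consistent.

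Let $c$ be the number of $\theta$-components of $E^+$. If $c=1$, any $x\in E^+$ gives a single block. Otherwise, as $B$ is $\theta$-connected, each component is within distance $\theta$ of a point of $B\setminus E^+$. Hence $u=n-|E^+|\ge1$, and some $x\in B\setminus E^+$ is within distance $\theta$ of at least $c/u$ components. By Lemma 1 (ii), the number of blocks of this candidate is at most
$$c-\frac cu+1\ \le\ (n-u)\Bigl(1-\frac1u\Bigr)+1\ =\ n-u-\frac nu+2\ \le\ n-2\sqrt n+2 .$$

In the blockwise convex case, $B$ is convex. For $\theta'=\max\Theta\ge\operatorname{diam}(X)$, the candidate $\mathcal B_{\theta'}(E^+)$ is then a single block contained in $B$. □

Consequently, unless P = NP, the exponent $1/2$ in Theorem 1 cannot be lowered.

## 5 Application: Graphs and Planar Point Sets

We next consider two kinds of metric spaces that are common in machine learning.

### 5.1 Unweighted Graphs

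In this subsection, $X$ is the vertex set of a connected unweighted graph $G$ and $D$ is the shortest-path distance. Every block induces a connected subgraph, because it contains a shortest path for each step of each of its $\theta$-paths.

**Proposition 1.** *For $\tau<2$ and disjoint $E^+,E^-$, the value $\mathrm{opt}$ equals the number of components of $G-E^-$ that meet $E^+$.*

*Proof.* Each block of a consistent system lies in one component of $G-E^-$. Conversely, let $\theta=\max\{\tau,1\}<2$. Every vertex set is $\theta$-convex, and the components are $\theta$-connected with pairwise distance at least 2. Those meeting $E^+$ therefore form a consistent system. □

The reduction in [14] produces unweighted grid graphs and argues with thresholds of at least 2. By Proposition 1, this restriction is essential, so that reduction should be read with $\tau=2$. Hardness for $\tau=0$ is supplied by Theorem 1.

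From now on let $\tau\ge2$, $t=\lfloor\tau\rfloor$, and $r=\lfloor\tau/2\rfloor$. Note that $r+1\le t\le2r+1$.

**Theorem 4.** *For all $\tau\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}=1$*

*(i) from $\mathrm{opt}>(1-\varepsilon)\,n/(2r+1)$ on unweighted graphs, and*

*(ii) from $\mathrm{opt}>n^{1-\varepsilon}$ on unweighted planar graphs.*

Both parts use the same construction. Let $\varphi$ be a CNF formula over the variables $1,\dots,\nu$, with $\nu\ge2$ and no variable repeated within a clause, and let $L\ge1$. The graph $G(\varphi,L)$ has a *hub* $h_{v,c}$ for every variable $v$ and value $c\in\{0,1\}$. It is the union of the following trees, called *pieces*, which share no vertices other than hubs.

- **Selectors.** For each $v$, there are $L$ paths of length $2r+2$ between $h_{v,0}$ and $h_{v,1}$. Their midpoints are the positive examples.
- **Connectors.** For each $v<\nu$, a new vertex is joined by paths of length $t$ to the four hubs of $v$ and $v+1$.
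- **Combs.** For each clause, let $h_1,\dots,h_\ell$ be the hubs of the values that falsify its literals. Take a path $o_1o_2\cdots o_\ell$ with $o_1=h_1$. For $j\ge2$, join $o_j$ to $h_j$ by a path of length $t-1$, called a *leg*. The vertex $o_\ell$ is a negative example. For $\ell=1$, the comb is just the hub $h_1$.

Within any piece, distinct hubs have distance at least $t$. Hence the same is true in the whole graph. For $j\ge2$, a path from $o_{j-1}$ to $h_j$ either is the path of length $t$ inside their comb or contains two distinct hubs. It follows that
$$D(o_{j-1},h_j)=t\quad\text{and}\quad o_j\text{ lies between }o_{j-1}\text{ and }h_j.\tag{1}$$

A partial assignment *falsifies* a clause if it makes all its literals false.

**Lemma 3.** *The following hold for $G(\varphi,L)$.*

*(i) If $\varphi$ is satisfiable, then $\mathrm{opt}=1$.*

*(ii) If every partial assignment that falsifies no clause leaves at least $k$ variables unassigned, then $\mathrm{opt}\ge kL$.*

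*Proof.* (i) Let $f$ satisfy $\varphi$, and call the hubs $h_{v,f(v)}$ *active*. For each comb, let $s\ge0$ be maximal such that $h_1,\dots,h_s$ are active. Then $s<\ell$. Let $B$ consist of

- the half of each selector that runs from its midpoint to its active hub,
- the two paths of each connector that end in active hubs, and
- the vertices $o_1,\dots,o_s$ of each comb, together with their legs.

This set induces a connected subgraph, contains $E^+$, and avoids $E^-$. An *excursion* is a path with distinct ends in $B$ and with a nonempty interior disjoint from $B$. To prove that $B$ is $\tau$-convex, it suffices to show that every excursion is longer than $t$.

We first check that an inactive hub $h$ has distance at least $r+1$ from $B$. A path from $h$ to $B$ that meets another hub has length at least $t\ge r+1$. Any other such path stays in one piece. Its length is at least $r+1$ in a selector and at least $t$ in a connector. In a comb we have $h=h_j$ with $j>s$, and the length is at least $(t-1)+(j-s)\ge t$. Consequently, an excursion through an inactive hub has length at least $2r+2>t$.

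Every other excursion has no hub in its interior, so it lies in one piece. The set $B$ meets each selector and each connector in a subtree, so this piece is a comb. The intersection of $B$ with the comb consists of the subtree formed by $o_1,\dots,o_s$ and their legs (empty if $s=0$), and of isolated active hubs $h_j$ with $j\ge s+2$. Inside the comb, such a hub has distance $(t-1)+(j-s)\ge t+1$ from the subtree. It has distance at least $2t-1\ge t+1$ from any other such hub. This proves (i).

(ii) The domain $C$ of a consistent system is $\tau$-convex by Lemma 1 (i). Whenever $C$ contains a hub of $v$, assign to $v$ one value $c$ with $h_{v,c}\in C$. If this falsified a clause, then (1) would successively force $o_1,\dots,o_\ell\in C$, contradicting $o_\ell\in E^-$. So at least $k$ variables have neither hub in $C$. Since blocks are connected, the $kL$ positive examples of these variables lie in pairwise distinct blocks. □

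*Proof of Theorem 4.* (i) Apply Fact 2 with a rational $\delta<\min\{\varepsilon,1\}/3$. For every hyperedge, let $\varphi$ contain the all-positive and the all-negative clause on its vertices. Let $n_0$ be the number of vertices of $G(\varphi,L)$ that are not interior to selectors. This number does not depend on $L$, and $n=n_0+(2r+1)\nu L$. Choose $L=\lceil n_0/\delta\rceil$, so that $n_0\le\delta n$.

A proper 2-coloring satisfies $\varphi$, and then $\mathrm{opt}=1$. In the other case, a partial assignment that falsifies no clause gives each of the two values to at most $\delta\nu$ variables. Lemma 3 yields
$$\mathrm{opt}\ \ge\ (1-2\delta)\nu L\ \ge\ \frac{(1-2\delta)(1-\delta)\,n}{2r+1}\ >\ \frac{(1-\varepsilon)\,n}{2r+1}.$$

(ii) Let $\psi$ be a formula as in Fact 3. Let $\varphi$ consist of $K$ copies of $\psi$ on disjoint variables, drawn side by side, and number the variables along the line. Place $h_{v,0}$ just above the line and $h_{v,1}$ just below it, and draw the selectors and connectors in the strip between them. A comb with at most three hubs is a vertex, a path, or a subdivided star, so it can replace its clause in the drawing. Hence $G(\varphi,1)$ is planar.

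We have $K<n\le Kg$ for an integer $g$ that is linear in the size of $\psi$ and independent of $K$. Set $K=g^{\lceil1/\varepsilon\rceil}$. If $\psi$ is satisfiable, then $\mathrm{opt}=1$. Otherwise a partial assignment that falsifies no clause omits a variable in every copy, and $\mathrm{opt}\ge K\ge n/g>n^{1-\varepsilon}$. □

The constant in Theorem 4 (i) is attained by adding to the hull the cut vertices that any single block would have to contain.

**Algorithm 2** (Cut-Vertex Extension)

1. Let $S=\rho_\tau(E^+)$.
2. While some $x\notin S$ separates two vertices of $S$ in $G$, replace $S$ by $\rho_\tau(S\cup\{x\})$.
3. Return a smallest consistent system among $\mathcal B_\tau(E^+)$ and $\mathcal B_\tau(S)$, or "No" if neither is consistent.

**Theorem 5.** *For $\tau\ge2$, Algorithm 2 runs in polynomial time and has ratio $n/(2r+1)$ on unweighted graphs.*

*Proof.* The loop runs at most $n$ times, and feasibility is decided correctly by Lemma 1 (iii). Consider any $\tau$-LC block system with at least two blocks. For a block $C$ and $0\le i\le r$, let
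$$N_i(C)=\{x\in X:D(x,C)=i\}.$$
Blocks are more than $2r$ apart, so these sets are pairwise disjoint over all $C$ and $i$. Every path from $C$ to another block meets each $N_i(C)$, so the sets are nonempty. The system thus has at most $n/(r+1)$ blocks. This gives ratio $n/(2r+2)$ when $\mathrm{opt}\ge2$.

Suppose that a single block $B$ is consistent. It is $\tau$-convex and induces a connected subgraph. By induction over the loop, $S\subseteq B$, so $\mathcal B_\tau(S)$ is consistent. Assume that it has at least two blocks, and let $C$ be one of them. For $1\le i\le r$, the set $N_i(C)$ is disjoint from $S$ and separates two vertices of $S$. Since the loop has terminated, $|N_i(C)|\ge2$. Each block therefore accounts for at least $2r+1$ vertices. □

### 5.2 Point Sets in the Euclidean Plane

Finally, let $X$ be a finite subset of $\mathbb Q^2$ with the Euclidean distance. A point lies between two others exactly if it belongs to the segment joining them.

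**Theorem 6.** *For all $\tau\ge0$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}>n^{1-\varepsilon}$ on finite subsets of the Euclidean plane.*

*Proof.* By scaling, we may assume $\tau\le10$. Consider a 3-CNF formula with variables $x_1,\dots,x_\nu$ and clauses $C_0,\dots,C_{m-1}$. We force a block to follow a winding route through $R\ge3$ rows. Each row checks one clause, and adjacent rows must carry the same assignment.

*Sites.* Associate columns $2j-1$ and $2j$ with the literals $x_j$ and $\neg x_j$. Associate row $i\in[R]$ with the clause $C_{i\bmod m}$. For every row $i$ and column $c\in[2\nu]$ there is a *site* with four points, one for each *bit* $b\in\{0,1\}$ and *flag* $f\in\{0,1\}$. Their nominal positions are $(10c,\,11i+2b)$.

For $0\le i\le R$ there is also a site with a single point $s_i$. Its nominal position is $(2,\,11i+6.5)$ for even $i$ and $(20\nu+8,\,11i+6.5)$ for odd $i$. Order the sites as
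$$s_0,\ \text{row }1,\ s_1,\ \text{row }2,\ \dots,\ \text{row }R,\ s_R,$$
reading odd rows from left to right and even rows from right to left. Let $P$ be the set of all these points.

*Links.* Certain pairs of points in consecutive sites are called *links*. A point with bit $b'$ and flag $f'$ in row $i$ is linked to a point of the preceding site if both of the following hold:

- $f'=1$ exactly when the preceding point has flag 1, or $b'=1$ and the literal of the current column belongs to the clause of row $i$. Here $s_{i-1}$ counts as having flag 0.
- If the two sites are the two columns of one variable, then the bits differ.

A point in the last site of row $i$ is linked to $s_i$ if its flag is 1. Thus the chains of links from $s_{i-1}$ to $s_i$ with one point per site correspond exactly to the assignments satisfying the clause of row $i$. The bits are the truth values of the literals.

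*The instance.* Move each point of $P$ by at most $0.01$ so that all points are distinct and no three are collinear. This can be done one point at a time, by choosing from a small square grid with $|P|^2+1$ points per side and avoiding the earlier points and the lines through pairs of them.

For each pair in $P$ at distance at most 23 that is not a link, place a negative example in the interior of its segment, avoiding the segments of all links. Each link meets this segment at most once, so one of $|P|^2+1$ equally spaced interior points will do. Put $E^+=\{s_0,\dots,s_R\}$ and $X=P\cup E^-$. Every point of $P$ has $O(1)$ others within distance 23. Hence $R<n\le\kappa\nu R$ for an absolute integer constant $\kappa\ge3$. Choose $R=(\kappa\nu m)^{\lceil1/\varepsilon\rceil}$. The construction takes polynomial time.

*Satisfiable formulas.* Let $B$ consist of the chains of one satisfying assignment in all rows. Consecutive points of $B$ have nominal distance at most $\sqrt{8^2+6.5^2}<10.31$. All other pairs in $B$ have nominal distance at least 11:

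- Two points in one column have equal bits, so they are at least 11 apart.
- Two nonconsecutive points in one row are at least 20 apart.
- Two points in different rows and different columns are at least $\sqrt{10^2+9^2}$ apart.
- The point $s_i$ and a row point not consecutive to it differ by at least 18 horizontally or at least 15.5 vertically.
- Distinct points $s_i$ and $s_j$ differ by at least 11 vertically.

The perturbation changes distances by at most $0.02$. So the pairs in $B$ at distance at most $10.5$ are exactly the consecutive ones. These are links, and no point of $X$ lies in the interior of a link. Hence $\{(B,10.5)\}$ is a consistent system.

*Unsatisfiable formulas.* Suppose that a block $(B,\theta)$ of a consistent system contains $s_i$ and $s_j$ with $j-i\ge m$. One of $s_{i-2},s_{i+2}$ exists. It has distance at most $22.02$ from $s_i$, and a negative example lies between the two. Lemma 1 (i) gives $\theta<23$. Therefore $B\subseteq P$, and
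$$\text{any two points of }B\text{ at distance at most }\theta\text{ form a link.}\tag{2}$$

By (2), a $\theta$-path in $B$ from $s_i$ to $s_j$ contains a link for every pair of consecutive sites between them. One of these links lies within a row, so $\theta\ge9.98$. Two points of one site have distance at most $2.02$ and are not linked. Thus $B$ has exactly one point in each site from $s_i$ to $s_j$, and consecutive points are linked. Each of the rows $i+1,\dots,j$ therefore carries an assignment that satisfies its clause.

If the assignments of two adjacent rows differed, some literal would be true in the lower row and false in the upper row. The two points of $B$ in its column would have distance at most $9.02<\theta$, contradicting (2). So one assignment satisfies the clauses of $m$ consecutive rows, that is, all clauses. This is impossible.

Every block thus contains at most $m$ positive examples, and
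$$\mathrm{opt}\ \ge\ \frac{R+1}{m}\ >\ \frac{n}{\kappa\nu m}\ \ge\ n^{1-\varepsilon}.\qquad\square$$

## 6 Concluding Remarks

The block-minimum CHF problem is NP-hard already for one block. Unless P = NP, every polynomial-time method, including LCM, must sometimes return $(1-o(1))n$ blocks although a single block suffices. Useful guarantees on the number of blocks therefore require assumptions on the metric space or on the data. Blockwise convexity, planarity, and a two-dimensional Euclidean embedding are each insufficient on their own.

All results also hold if the blocks must share one distance threshold. Indeed, the small solutions in our reductions and the outputs of both algorithms have this form, while the lower bounds on $\mathrm{opt}$ allow arbitrary local thresholds.

Our theorems concern explicitly given spaces and make no claim about the Hamming space specified by its dimension. They also leave open the approximability on full two-dimensional grids, and the precise threshold between $n^{1-\varepsilon}$ and $n$ for planar graphs and planar point sets.
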